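# Global Convergence of End-to-End Training with Decorrelated Adaptive Basis Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Basis Layer reduces a curve to a few scores through learnable basis functions, and a second network, the head, turns the scores into a prediction. Accurate weights for this architecture are known to exist. We study whether training finds them, and prove that it does for Gaussian curves when the scores are kept uncorrelated and each component is linear in its own trainable weights. On any finite grid, with a polynomial head of any degree, simultaneous gradient flow reaches a global minimum from almost every initialization. This holds for every link, every covariance and every ratio of learning rates, with no more basis nodes than true indices. For infinite-dimensional bases and nonparametric heads, we prove convergence under an explicit bound on that ratio. Trained on $n$ curves and stopped early, the network recovers the indices at the optimal rate of functional linear regression. The loss has degenerate saddles, which strict-saddle theory does not cover. We exclude them by controlling the determinant of the correlations between learned and true indices.

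## 1. Introduction

Regression on a random curve $X$ usually begins by replacing the curve with finitely many scores $\langle\beta_i,X\rangle$. Yao, Mueller and Wang (2021) proposed to learn the functions $\beta_i$ from the response. In their Adaptive Functional Neural Network (AdaFNN), each $\beta_i$ is a micro network, and backpropagation trains the bases together with the head. They proved that the architecture can approximate every continuous multi-index target

$$\mathbb E[Y\mid X]=f^\circ(\langle\gamma_1,X\rangle,\dots,\langle\gamma_{q^\circ},X\rangle),\tag{1}$$

and they bounded the gap between training and test loss.

Neither result says that training finds the relevant bases, which is the purpose of the method. Their experiments show that this is a real issue. In one simulation two nodes learn nearly the same function, and an orthogonality penalty repairs the failure. They also advise using more nodes than there are true indices.

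The question is open even for standard Gaussian vectors. Bietti, Bruna and Pillaud-Vivien (2023) proved global convergence when the head learns infinitely faster than the projection, and showed that the projection can be trapped when the head is frozen. End-to-end training lies between these extremes. Pillaud-Vivien and Schertzer (2025) analyzed it for a single index. Functional data add two difficulties: the covariance cannot be boundedly whitened, and the micro network changes the geometry of the gradient.

Our main contribution is a global convergence theory for simultaneous training with any number of indices and any covariance. We make one change to backpropagation, a projection that keeps the scores uncorrelated. We prove four results.

1. With finitely many parameters, almost every trajectory converges to a global minimum, at every ratio of learning rates (Theorem 1).
2. In infinite dimensions, with the head started at zero, every nondegenerate choice of initial bases succeeds once the ratio is below an explicit constant (Theorem 2).
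3. Other heads, including a wide ReLU layer, succeed if they fit the current scores to a fixed tolerance (Theorem 3).
4. Training on a sample attains the rate that is optimal when the link is known to be linear (Theorem 4).

## 2. Related Work

### 2.1 Networks and Index Models for Functional Data

Chen, Hall and Müller (2011) obtained polynomial rates for functional index models. Recent work gives rates for feedforward networks with functional inputs (Jiao and McKeague, 2026) and for AdaFNN within fitted Q-iteration (Lin, Miao and Zhang, 2026). For a linear link with slope in a reproducing kernel Hilbert space, Cai and Yuan (2012) found the minimax prediction rate.

**Drawbacks.** The nonlinear results are statistical guarantees for fitted estimators. They do not show that gradient training from a random start computes those estimators.

### 2.2 Gradient Flow for Index Models

For identity covariance, our flow is the finite-speed counterpart of the Grassmannian flow of Bietti et al. (2023). We use their description of the loss through Hermite expansions and a cross-correlation matrix. Chen and Meka (2020) update a polynomial link and a subspace together after a spectral warm start. Mousavi-Hosseini et al. (2023) showed the value of normalizing a single index when the covariance is anisotropic. A determinant was used to measure progress in linear subspace estimation by Zhang and Balzano (2016).

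**Drawbacks.** The global results for these projection models need isotropy and an infinitely fast head, or else a single index. At finite speed the head remembers earlier bases, and the correlations no longer obey a closed equation.

### 2.3 Avoidance of Saddle Points

Gradient methods almost never converge to a saddle with a direction of negative curvature (Lee et al., 2019). This does not settle our problem. Already the link $z^2$ produces a saddle with positive semidefinite Hessian (Section 5). In general such saddles can attract open sets, as the function $x^3$ shows.

## 3. Methodology

Let $X$ be a centered Gaussian element of $L^2[0,1]$. The $d$ basis nodes share a fixed square-integrable feature map $\Phi:[0,1]\to\mathbb H$ into a separable Hilbert space, and $\beta_i(x)=\langle b_i,\Phi(x)\rangle$. For example, $\Phi$ may be the last hidden layer of a micro network whose output weights are trained, or a neural tangent feature map (Jacot et al., 2018). Put

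$$\xi=\int_0^1X(x)\Phi(x)\,dx,\qquad \Sigma=\mathbb E[\xi\otimes\xi],\qquad B=(b_1,\dots,b_d):\mathbb R^d\to\mathbb H .$$

The Basis Layer outputs $Z=B^*\xi$. The integral may be replaced by a quadrature sum of observations with independent Gaussian measurement errors.

We discard the null space of $\Sigma$, which does not affect the scores. Thus $\mathbb H$ is finite dimensional whenever the grid or the micro network is finite. We assume $\dim\mathbb H\ge d$ and rescale so that $\|\Sigma\|_{\rm op}\le1$.

Except in Theorem 3, the head is $h=\sum_{|\alpha|\le k}a_\alpha p_\alpha$. Here $1\le k\le\infty$, and the $p_\alpha$ are the orthonormal Hermite polynomials for the standard Gaussian measure $\gamma$ on $\mathbb R^d$. The prediction is $h(Z)$ and the loss is squared error.

### 3.1 Keeping the Scores Uncorrelated

Yao et al. penalize the cosine similarity between bases so that nodes carry different information. We impose the related constraint $\operatorname{Cov}(Z)=B^*\Sigma B=I$.

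Let $P$ be the orthogonal projection of $\mathbb H$ onto $\{v:B^*\Sigma v=0\}$, the weights whose scores are uncorrelated with $Z$. We apply $P$ to each backpropagated gradient. This requires only $\Sigma B=\mathbb E[\xi Z^\top]$ and a $d\times d$ inverse.

> **Algorithm 1: Decorrelated end-to-end training**
>
> **Input:** a learning-rate ratio $\eta>0$, bases with $B_0^*\Sigma B_0=I$, and a head $h_0$.
>
> **Run simultaneously:**
> $$\dot B=\eta\,\mathbb E\big[(Y-h(Z))\,(P\xi)\,\nabla h(Z)^\top\big],\tag{2}$$
> $$\dot a_\alpha=\mathbb E\big[(Y-h(Z))\,p_\alpha(Z)\big].\tag{3}$$
> **Sample version:** replace expectations, including those defining $\Sigma$ and $P$, by averages over $n$ independent observations. Start from $B_0(B_0^*\hat\Sigma B_0)^{-1/2}$ and $h_0$.

Since $B^*\Sigma\dot B=0$, the constraint holds at all times.

## 4. Theoretical Analysis

Assume (1), with $\mathbb EY^2<\infty$, square-integrable $\gamma_i$, and $q^\circ\le d$. By Gaussian conditioning, $\mathbb E[Y\mid\xi]$ is a function of at most $q^\circ$ variables in the $L^2$-closure of $\{\langle b,\xi\rangle:b\in\mathbb H\}$. Standardize these variables, truncate the Hermite expansion at degree $k$, and remove any direction on which the result does not depend. We obtain $f(\zeta)$, where

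$$\zeta\sim N(0,I_q),\qquad q\le d,\qquad \partial_vf\ne0\ \text{ for all }v\neq0 .$$

The case $q=0$ is trivial, so let $q\geq 1$. We have $f(\zeta)=\mathbb E[Y\mid\xi]$ if $k=\infty$ or if $f^\circ$ is a polynomial of degree at most $k$. For any link, truncation removes no index once $k$ is large enough.

Define the excess risk and the index error by

$$\mathcal E=\mathbb E\,(f(\zeta)-h(Z))^2,\qquad \mathcal I=\min_{A\in\mathbb R^{q\times d}}\mathbb E\,|\zeta-AZ|^2 .$$

The risk equals $\mathbb E(Y-f(\zeta))^2+\mathcal E$. Hence a network with $\mathcal E=0$ is globally optimal.

**Theorem 1 (Global convergence at every learning rate).** *Suppose that $\dim\mathbb H$ and $k$ are finite. Then for every $\eta>0$ and almost every $(B_0,h_0)$, the flow (2)–(3) converges to a point where $\mathcal E=\mathcal I=0$.*

**Remark 1.** "Almost every" refers to volume on the product of $\{B^*\Sigma B=I\}$ and the space of heads. No genericity is required of the link, the true bases or the covariance. In particular, $d=q$ nodes suffice.

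For the next results, let

$$C=\mathbb E[\zeta Z^\top],\qquad M=CC^\top .$$

The eigenvalues of $M$ are the squared canonical correlations between $\zeta$ and $Z$, and $\mathcal I=\operatorname{tr}(I-M)$. Unmarked norms are Gaussian $L^2$ norms for functions and Hilbert–Schmidt norms for operators.

Write $f_j$ for the Hermite component of $f$ of degree $j$. We assume

$$\kappa^2=\sum_j j^3\|f_j\|^2<\infty,$$

which is automatic for finite $k$. Let $s$ be the first degree at which $\sum_{j\le s}\mathbb E[\nabla f_j\nabla f_j^\top]$ is positive definite, and let $g$ be the smallest eigenvalue of that matrix. Finally, put $\delta=\frac12\det M_0$ and $\ell=\log(1/\delta)$.

**Theorem 2 (Convergence in infinite dimensions).** *Let $\dim\mathbb H\le\infty$ and $k\le\infty$. Assume that*

*(i) $h_0=0$ and $\det M_0>0$;*

*(ii) $\eta\le1/(12\kappa^2)$.*

*Then $\det M_t\ge\delta$ for all $t$, $\mathcal I_t\to0$, and $\mathcal E_t\to0$. For every $w\in\ker C_0$, we have $B_tw=B_0w$ and $\partial_wh_t=0$ at all times.*

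*If moreover $\zeta=U^*\xi$ for some $U:\mathbb R^q\to\mathbb H$, then $\mathcal I_t\le v_t$ and $\mathcal E_t\le v_t/(2\eta)+e^{-2t}(\mathbb EY)^2$, where*

$$v_t=\frac{1+\ell}{g\,\delta^{s-1}}\left(\frac{\|B_0\|^2}{2\eta t}+4\kappa\|U\|\sqrt{\frac{\ell}{\eta t}}\right)+\frac{2\ell}{t}.$$

**Remark 2.** Draw the initial weights of the nodes independently from a Gaussian law with injective covariance, and whiten their scores. Then $\det M_0>0$ almost surely, because before whitening the columns of $C_0$ are independent nondegenerate Gaussian vectors. Condition (ii) does not involve the initialization or the dimension. For finite $k$ it holds whenever $\eta\le1/(12k^3\operatorname{Var}Y)$.

The Hermite head can be replaced by others, at the price of a condition that depends on the initialization. Let $m_t(z)=\mathbb E[Y\mid Z_t=z]$ be the best head for the current scores. Let $H^1(\gamma)$ denote the Gaussian Sobolev space.

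**Theorem 3 (Other heads).** *Define $f$ with $k=\infty$. Suppose $\det M_0>0$, let the bases follow (2), and put $\epsilon_0=g\delta^{s-1/2}/(2\kappa)$.*

*(a) Let $h_t$ be any continuous path in $H^1(\gamma)$ with $\|h_t-m_t\|\le\epsilon_0$ for all $t$. Then $\det M_t$ is nondecreasing and $\mathcal I_t\to0$.*

*(b) Let $\dot h=\mathsf K(m_t-h)$, where $\mathsf K$ is positive, self-adjoint and injective on $L^2(\gamma)$, and bounded from $L^2(\gamma)$ to $H^1(\gamma)$. Suppose $h_0\in H^1(\gamma)$ and $\|h_0-m_0\|\le\epsilon_0/2$. Then $\mathcal I_t\to0$ and $\mathcal E_t\to0$ for every sufficiently small constant $\eta>0$.*

**Remark 3.** Part (b) covers gradient flow on the output weights of an infinitely wide ReLU layer with Gaussian hidden weights and biases. Its initial condition is met by first training the head alone for a finite time.

For finite samples, let $\mathcal N(\tau)=\operatorname{tr}[\Sigma(\Sigma+\tau)^{-1}]$ be the effective dimension (Caponnetto and De Vito, 2007). Let $\tau_n$ be the smallest $\tau$ with $n\tau\ge\max\{1,\mathcal N(\tau)\}$.

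**Theorem 4 (Rate of the trained network).** *Assume that*

*(i) $k<\infty$, $\mathbb EY^4<\infty$, and $\zeta=U^*\xi$ for some $U:\mathbb R^q\to\mathbb H$;*

*(ii) the population flow from $(B_0,h_0)$ has $\mathcal E_t+\mathcal I_t\to0$, as in Theorem 1 or 2.*

*For every $\epsilon>0$ there are constants $c,K>0$ such that, for all large $n$, the sample version of Algorithm 1 satisfies, with probability at least $1-\epsilon$,*

$$\frac1{t_n}\int_0^{t_n}(\mathcal E_t+\mathcal I_t)\,dt\le K\tau_n,\qquad t_n=c/\tau_n .$$

**Remark 4.** The left side is the mean test error of the network stopped at a uniform time in $[0,t_n]$. Always $\tau_n=O(n^{-1/2})$. If the eigenvalues of $\Sigma$ are of order $j^{-2r}$, then $\tau_n\asymp n^{-2r/(2r+1)}$. This is the minimax rate of Cai and Yuan (2012) for the linear model. Our constants and the required sample size depend on the target and the initialization, and we do not claim uniformity over links.

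## 5. Examples

We illustrate the results with the links simulated by Yao et al., taking Gaussian curves in place of their curves with uniform coefficients.

**A quadratic link.** Their Cases 1–3 correspond to $f(z)=z^2$. With $d=1$ and $k=2$,

$$\mathcal E=2+(a_0-1)^2+a_1^2+a_2^2-2\sqrt2\,a_2C^2 .$$

The point $(a_0,a_1,a_2,C)=(1,0,0,0)$ is a saddle with no negative curvature. Theorem 1 shows that it attracts only a null set.

**Surplus nodes.** With two or three nodes and one true index, Yao et al. observed that the signal appears as a linear combination of the fitted bases. Theorem 2 exhibits the same behavior. Exactly $q$ combinations of the nodes are used for learning. The other $d-q$ keep their initial values and are ignored by the head, so an individual node generally contains both parts.

**Two indices.** Their Cases 4 and 5 have one linear and one quadratic index, so $q=s=2$. Case 5 is where they observed two nodes learning the same function. In the setting of Theorem 2, two nodes recover both indices, and the product of the squared canonical correlations never falls below half its initial value.

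## 6. Conclusion

For Gaussian curves, decorrelated end-to-end training learns the relevant bases without spectral initialization, surplus nodes or an infinitely fast head. It also attains the statistical rate of the linear model.

We have not treated unprojected backpropagation, training of the hidden layers of the micro networks, discrete time steps or non-Gaussian curves. We also do not know whether the bound on $\eta$ can be removed in infinite dimensions.

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

Bietti, A., Bruna, J. and Pillaud-Vivien, L. (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 1201–1216.

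Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 331–368.

Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* 39, 1720–1747.

Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. *COLT*.

Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.

Jiao, S. and McKeague, I. W. (2026). Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311–337.

Lin, G., Miao, R. and Zhang, X. (2026). Finite-sample theory for fitted Q-iteration when actions are functions. arXiv:2609.36390.

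Mousavi-Hosseini, A., Wu, D., Suzuki, T. and Erdogdu, M. A. (2023). Gradient-based feature learning under structured data. *NeurIPS*.

Pillaud-Vivien, L. and Schertzer, A. (2025). Joint learning in the Gaussian single index model. arXiv preprint.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Yao, J., Mueller, J. and Wang, J.-L. (2021). Deep learning for functional data analysis with adaptive basis layers. *ICML*.

Zhang, D. and Balzano, L. (2016). Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. *AISTATS*.

# Supplementary Materials

## A. Preliminary Lemmas

For vector-valued functions on $\mathbb R^d$, write $[F,F']=\int FF'^\top d\gamma$. Then $\|[F,F']\|\le\|F\|\|F'\|$.

Let $\Gamma_CF(z)=\mathbb E[F(\zeta)\mid Z=z]$. By Mehler's formula, $\Gamma_C$ applies $(C^\top)^{\otimes j}$ to the Hermite coefficient tensor of degree $j$. For polynomials this reads

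$$\Gamma_CF(z)=\big(e^{\frac12\operatorname{tr}((I-CC^\top)\nabla^2)}F\big)(Cz),\tag{4}$$

which defines $\Gamma_C$ for every matrix $C$. Put

$$Q=\mathbb E[\xi\zeta^\top],\quad N=Q^*PQ,\quad \phi=\Gamma_C\nabla f,\quad G=[\phi,\phi],\quad D=\operatorname{tr}(NG)=\|N^{1/2}\phi\|^2 .$$

We have $C=Q^*B$, $\|Q\|_{\rm op}\le1$, $0\preceq N\preceq I$ and $0\preceq M\preceq I$. The tensor description and the identity $\|\nabla f_j\|^2=j\|f_j\|^2$ give

$$\nabla\Gamma_Cf=C^\top\phi,\qquad\|\phi\|\le\kappa,\qquad\|\dot\phi\|\le\kappa\|\dot C\|_{\rm op},\tag{5}$$

$$G\succeq g\,\lambda_{\min}(M)^{s-1}I,\qquad \mathcal E\le\kappa^2\mathcal I+\|\Gamma_Cf-h\|^2 .\tag{6}$$

For (6), use $\|\Gamma_CF\|^2\ge\lambda_{\min}(M)^j\|F\|^2$ when $F$ has Hermite degree $j$. Apply this to the components of $\partial_vf$ and of $f$, and note that $\mathcal E=\|f\|^2-\|\Gamma_Cf\|^2+\|\Gamma_Cf-h\|^2$.

**Lemma 1.** *Equations (2) and (3) can be written as*

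$$\dot B=\eta PQ[\phi,\nabla h],\qquad \dot h=\Gamma_Cf-h .\tag{7}$$

*They have a unique solution for all $t\ge0$ when $h_0\in H^1(\gamma)$. For each fixed $w\in\mathbb R^d$,*

$$\tfrac{d}{dt}Cw=\eta N[\phi,\partial_wh],\qquad \tfrac{d}{dt}\partial_wh=(Cw)^\top\phi-\partial_wh .\tag{8}$$

*Proof.* The residual $Y-f(\zeta)$ is orthogonal to all polynomials of degree at most $k$ in $\xi$, and to all square-integrable functions of $\xi$ if $k=\infty$. So we may replace $Y$ by $f(\zeta)$. This gives the equation for $h$.

Since $P\Sigma B=0$, the centered Gaussian element $P\xi$ is independent of $Z$. Hence the term containing $h(Z)$ in (2) vanishes. Gaussian integration by parts gives $\mathbb E[f(\zeta)P\xi\mid Z]=PQ\phi(Z)$, which proves (7). Equation (8) follows from (5).

Because $\kappa<\infty$, the vector field is locally Lipschitz on the closed manifold $\{B^*\Sigma B=I\}\times H^1(\gamma)$. The equation for $h$ keeps $h$ bounded in $H^1(\gamma)$. The speed is therefore bounded, and the solution is global. ∎

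Along a given trajectory, (8) is a linear homogeneous system whose coefficients do not depend on $w$. This is what the projection provides. The next lemma passes to the associated Riccati equation.

**Lemma 2.** *Fix $W\in\mathbb R^{d\times q}$ with orthonormal columns. On an interval where $CW$ is invertible, define*

$$\psi=(CW)^{-\top}W^\top\nabla h,\qquad e=\phi-\psi,\qquad A=\eta N[\phi,\psi].$$

*Then $\dot CW=ACW$ and $\dot\psi=e-A^\top\psi$. Moreover,*

$$\tfrac{d}{dt}\log\big(\det CW\big)^2\ge\eta D-\eta\|e\|^2,\tag{9}$$

$$\tfrac{d}{dt}\|e\|^2\le-\|e\|^2+\|\dot\phi+A^\top\psi\|^2,\tag{10}$$

$$\|A\|\le\eta\sqrt D\,\|\psi\|,\qquad\|A^\top\psi\|\le\eta\|\psi\|\sqrt D\,(\sqrt D+\|e\|).\tag{11}$$

*Proof.* Substituting $W^\top\nabla h=(CW)^\top\psi$ in (8) gives the two equations. The left side of (9) equals

$$2\operatorname{tr}A=2\eta D-2\eta\langle N\phi,e\rangle\ge2\eta D-2\eta\sqrt D\|e\|,$$

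which proves (9). Inequality (10) follows from $\dot e=-e+\dot\phi+A^\top\psi$. For (11), write $A=\eta N^{1/2}[N^{1/2}\phi,\psi]$ and use $\|N^{1/2}\psi\|\le\sqrt D+\|e\|$. ∎

**Lemma 3.** *Suppose $\int_0^\infty\|\dot B\|^2dt<\infty$. If $t_j\to\infty$ and $t_j\operatorname{tr}N_{t_j}\to0$, then $M_{t_j}\to I$.*

*Proof.* By Cauchy–Schwarz, $\|B_t\|=O(\sqrt t)$. Given $\epsilon\in(0,1)$, choose $U_\epsilon:\mathbb R^q\to\mathbb H$ with $\mathbb E|U_\epsilon^*\xi-\zeta|^2\le\epsilon^2$. Put $R_\epsilon=U_\epsilon-BB^*\Sigma U_\epsilon$. Then $PR_\epsilon=R_\epsilon$, and

$$Q^*R_\epsilon=\mathbb E[(\zeta-CZ)(U_\epsilon^*\xi)^\top]$$

is within $\epsilon$ of $I-M$ in operator norm. Consequently,

$$\|I-M\|_{\rm op}\le\epsilon+\sqrt{\operatorname{tr}N}\,(\|U_\epsilon\|+2\|B\|).$$

Evaluate at $t_j$, let $j\to\infty$, and then let $\epsilon\to0$. ∎

## B. Proof of Theorem 1

We use two standard results on finite-dimensional manifolds.

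* **Łojasiewicz convergence theorem** (see Absil et al., 2005). Let $F$ be an analytic function on an analytic Riemannian manifold. A precompact $C^1$ curve converges if it satisfies $-\frac d{dt}F(\theta_t)\ge c\|\dot\theta_t\|^2$ and $\|\operatorname{grad}F(\theta_t)\|\le K\|\dot\theta_t\|$ for constants $c,K>0$.
* **Center-stable manifold theorem** (Shub, 1987, Theorem III.7). Suppose the linearization of a smooth flow at an equilibrium has an eigenvalue with positive real part. Then the points whose forward orbits stay in a sufficiently small neighborhood lie in a submanifold of positive codimension.

Write $\theta=(B,h)$. Since $\mathbb H$ is finite dimensional, $\zeta=U^*\xi$, with $Q=\Sigma U$ and $U^*\Sigma U=I$.

The set $\{\det M=0\}$ is null. Indeed, if $\dim\mathbb H=d$, then $M=I$ everywhere. Otherwise $\det M$ is a nonzero analytic function on a connected manifold.

**Step 1: every trajectory converges.** Trajectories are bounded by (7), and

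$$\tfrac12\dot{\mathcal E}=-\|\dot h\|^2-\eta^{-1}\|\dot B\|^2 .\tag{12}$$

Every tangent vector at $B$ has the form $V+B\Omega$, with $PV=V$ and $\Omega$ skew-symmetric. The derivative of $\mathcal E/2$ along $V$ is $-\langle\dot B,V\rangle/\eta$. Moving along $B\Omega$ changes the prediction exactly as moving the head along $z^\top\Omega\nabla h(z)$ does. The latter is a polynomial of degree at most $k$, so this derivative is $O(\|\Omega\|\|\dot h\|)$. Hence $\|\operatorname{grad}\mathcal E\|\le K\|\dot\theta\|$ along the trajectory, which therefore converges to an equilibrium.

At an equilibrium, $h=\Gamma_Cf$ and $PQGC=0$. If $\det M>0$, then $GC$ has rank $q$ by (6), so $P\Sigma U=0$. The range of $U$ then lies in the range of $B$, and $\mathcal I=\mathcal E=0$.

Call an equilibrium *bad* if $\det M=0$. We show that each bad equilibrium $\theta_*$ has a neighborhood $\mathcal O$ for which

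$$\mathcal B=\{\theta:\ \text{the forward orbit of }\theta\text{ stays in }\mathcal O\text{ and has a bad limit}\}$$

is null. This suffices. Countably many such neighborhoods cover the bad equilibria, and every orbit with a bad limit lies in one of the sets $\mathcal B$ at some integer time. The flow maps are local diffeomorphisms, so preimages of null sets are null.

By the center-stable manifold theorem, we may assume that the linearization at $\theta_*$ has no eigenvalue with positive real part.

**Step 2: $D=0$ at $\theta_*$.** Suppose otherwise. Then $NGc=\nu c$ for some $\nu>0$ and $c\ne0$. Choose a unit vector $w$ with $Cw=0$, and choose $\mu>0$ with $\mu(1+\mu)=\eta\nu$. Consider the tangent vector

$$B'=\nu^{-1}PQGc\,w^\top,\qquad h'(z)=(1+\mu)^{-1}(w^\top z)\,c^\top\phi(z),$$

and denote derivatives along it by primes. We have $C'=cw^\top$ and $M'=0$. By (4),

$$(\Gamma_CF)'=(w^\top z)\,c^\top\Gamma_C\nabla F .$$

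In particular, $(\Gamma_Cf-h)'=\mu h'$.

For the other component, put $R=U-BC^\top$, so that $PR=R$ and $\dot B=\eta P\Sigma R[\phi,\nabla h]$. At $\theta_*$, the operator $V=R[\phi,\nabla h]$ satisfies $PV=V$ and $P\Sigma V=0$. Thus $V^*\Sigma V=0$, so $V=0$ and the variation of $P$ contributes nothing. The variation $R'=-Bwc^\top$ is annihilated by $P\Sigma$.

At $\theta_*$, neither $\phi$ nor $h$ depends on $w^\top z$. Terms odd in that variable integrate to zero, which leaves

$$[\phi,\nabla h]'=(1+\mu)^{-1}Gcw^\top .$$

Therefore $(\dot B)'=\mu B'$. So $\mu>0$ is an eigenvalue of the linearization, a contradiction.

**Step 3: a dichotomy for the linear system.** For fixed $w\in\mathbb R^d$, put

$$c=Cw,\qquad u=\partial_w(\Gamma_Cf-h),\qquad y=(c,u),\qquad |y|=|c|+\|u\|.$$

By (8),

$$\dot c=\eta[N\phi,\,c^\top\phi-u],\qquad \dot u=-u+\dot c^\top\phi+c^\top\dot\phi .$$

This has the form

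$$\dot y=(0,-u)+\mathsf L(\theta_t)y,\tag{13}$$

where the linear map $\mathsf L(\theta)$ is smooth in $\theta$ and independent of $w$. Both $N\phi$ and $\dot\phi$ vanish at $\theta_*$, so $\mathsf L(\theta_*)=0$.

Fix $\rho\in(0,1)$ small enough that

$$\eta(\kappa+\rho\sqrt q)(\rho+\rho\sqrt q)\le\tfrac12 .\tag{14}$$

Choose $\mathcal O$ so that $\sqrt D\le\rho$ and $\|\mathsf L\|_{\rm op}\le\epsilon$ on it, where $\epsilon\le\rho/12$.

The open cone $\|u\|<\rho|c|$ is forward invariant for (13). Indeed, at a nonzero boundary point,

$$\tfrac d{dt}(\|u\|-\rho|c|)\le(-\rho+2\epsilon)|c|<0 .$$

Outside the cone, $|y|\le2\|u\|/\rho$, and so $\frac d{dt}\|u\|\le-\frac12\|u\|$. Every solution therefore either enters the cone and stays there, or is $O(e^{-t/2})$.

We describe the decaying solutions by the Lyapunov–Perron method. They satisfy

$$y=(0,e^{-t}u_0)+\mathsf J(\mathsf Ly),\qquad (\mathsf Jx)_t=\Big(-\int_t^\infty x^{(1)}_r\,dr,\ \int_0^te^{-(t-r)}x^{(2)}_r\,dr\Big).$$

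For $a\in\{\frac14,\frac12\}$, the operator $\mathsf J$ has norm at most $6$ for $\|y\|_a=\sup_te^{at}|y_t|$. The equation is thus a contraction with constant at most $\frac12$. For each $u_0$ it has a unique solution, and $\|y\|_{1/2}\le2\|u_0\|$. This solution has

$$c_0=\Lambda(\theta)u_0,\qquad\|\Lambda(\theta)\|_{\rm op}\le4\epsilon,$$

where $\theta\in\mathcal B$ is the starting point of the orbit and $\Lambda(\theta)$ is linear.

The map $\Lambda$ is Lipschitz on $\mathcal B$, with a constant that stays bounded as $\mathcal O$ shrinks. To see this, recall that no eigenvalue at $\theta_*$ has positive real part. In a chart, choose an inner product for which the symmetric part of the Jacobian is at most $\frac14I$ near $\theta_*$. Then, for small $\mathcal O$, two orbits that stay in $\mathcal O$ satisfy

$$\|\theta_t-\tilde\theta_t\|\le Ke^{t/4}\|\theta-\tilde\theta\|.$$

For the two decaying solutions with the same $u_0$, it follows that

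$$\|y-\tilde y\|_{1/4}\le12\,\|(\mathsf L-\tilde{\mathsf L})\tilde y\|_{1/4}\le K'\|\theta-\tilde\theta\|\,\|u_0\|.$$

Define $q\times d$ matrices $\Xi(\theta)$ and $F(\theta)$ by

$$\Xi(\theta)w=\Lambda(\theta)\,\partial_w(\Gamma_Cf-h),\qquad F=C-\Xi .$$

If $F(\theta)w\ne0$, the solution belonging to $w$ is not a decaying one, so it enters the cone. Both factors of $\Xi$ are uniformly Lipschitz, and both tend uniformly to zero as $\mathcal O$ shrinks. Hence the supremum and the Lipschitz constant of $\Xi$ on $\mathcal B$ can be made arbitrarily small.

**Step 4: $F$ has rank less than $q$ on $\mathcal B$.** Otherwise, choose $W$ with orthonormal columns such that $FW$ is invertible. The solution belonging to each unit vector in the range of $W$ enters the cone. By compactness and forward invariance, they are all in the cone after some common time $t_0$.

From then on $CW$ is invertible, and Lemma 2 applies. The $i$th component of $e$ is $\partial_w(\Gamma_Cf-h)$, where $w$ is the vector in the range of $W$ for which $Cw$ is the $i$th coordinate vector. Thus $\|e\|\le\rho\sqrt q$. By (11) and (14), $\|A^\top\psi\|^2\le D/4$. Now (9), (10) and (5) give

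$$\frac d{dt}\Big(\log\big(\det CW\big)^2-\eta\|e\|^2\Big)\ge\frac\eta2D-2\eta\|\dot\phi\|^2\ge-2\eta\kappa^2\|\dot B\|^2 .$$

The right side is integrable by (12). Therefore $\det M\ge(\det CW)^2$ stays bounded away from zero. This contradicts convergence to a bad equilibrium.

**Step 5: $\mathcal B$ is null.** Let $\operatorname{orth}(V)=V(V^*\Sigma V)^{-1/2}$, and define on $\mathcal B$

$$\Psi(B,h)=\big(\operatorname{orth}(B-U\Xi(\theta)),\,h\big).$$

Since $Q^*(B-U\Xi)=F$, Step 4 shows that $\Psi(\mathcal B)$ lies in the null set $\{\det M=0\}$.

The map $\operatorname{orth}$ is smooth near the constraint manifold and fixes it pointwise. By Step 3, we can therefore shrink $\mathcal O$ until $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathcal B$. Then $\Psi$ has a $2$-Lipschitz inverse on its image. So $\mathcal B$ is a Lipschitz image of a null subset of the same manifold, and is null. ∎

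## C. Proof of Theorem 2

**Surplus nodes.** If $w\in\ker C_0$, the linear system (8) starts at zero and stays there. By (7), $\dot Bw=0$.

Let $W$ be an orthonormal basis of $(\ker C_0)^\perp$, and apply Lemma 2. Since $C=CWW^\top$ and $\nabla h=WW^\top\nabla h$, we have

$$\det M=(\det CW)^2,\qquad\nabla h=C^\top\psi,\qquad\dot C=AC .$$

**A Lyapunov function.** Initially $\psi=0$. As long as $CW$ is invertible and $\|\psi\|<2\kappa$, (11) gives

$$\|A\|\le2\eta\kappa\sqrt D\le2\eta\kappa^2\le\tfrac16 .$$

Hence $CW$ cannot become singular in finite time. Also $\frac d{dt}\|\psi\|\le\kappa-\frac56\|\psi\|$, so $\|\psi\|\le6\kappa/5$. Both conditions therefore hold for all time. By (5),

$$\|\dot\phi+A^\top\psi\|\le3\kappa\|A\|\le\tfrac12\sqrt D .$$

Set $\mathcal V=-\log\det M+2\eta\|e\|^2$. Then (9) and (10) yield

$$\dot{\mathcal V}\le-\tfrac\eta2D-\eta\|e\|^2 .$$

Since $\mathcal V\geq 0$ and $\mathcal V_0\le-\log\det M_0+\frac16\le\ell$, we obtain

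$$\lambda_{\min}(M)\ge\det M\ge\delta,\qquad\int_0^\infty D\,dt\le\frac{2\ell}\eta,\qquad\int_0^\infty\|e\|^2dt\le\frac\ell\eta .\tag{15}$$

**Convergence.** By (6), $D\ge g\delta^{s-1}\operatorname{tr}N$. Thus $\operatorname{tr}N+\|e\|^2$ is integrable, and $t(\operatorname{tr}N+\|e\|^2)\to0$ along some sequence of times tending to infinity. Also $\|\dot B\|\le2\eta\kappa\sqrt D$ is square integrable. Lemma 3 shows that $\mathcal V\to0$ along this sequence. By monotonicity, $\mathcal V_t\to0$.

The function $\Gamma_Cf-h$ has mean $e^{-t}\mathbb EY$ and gradient $C^\top e$. The Gaussian Poincaré inequality, (6) and condition (ii) give

$$\mathcal I_t\le\mathcal V_t,\qquad\mathcal E_t\le\frac{\mathcal V_t}{2\eta}+e^{-2t}(\mathbb EY)^2 .\tag{16}$$

**The rate.** Suppose $\zeta=U^*\xi$, and put $R=U-BC^\top$. Then $PR=R$ and $R^*Q=I-M$. Since $\dot B=\eta PQ[\phi,\psi]C$,

$$\begin{aligned}\frac1{2\eta}\frac d{dt}\|B\|^2&=\operatorname{tr}\big(U^*PQ[\phi,\psi]\big)-\operatorname{tr}\big((I-M)[\phi,\psi]\big)\\&\le2\kappa\|U\|\sqrt D+\kappa\|e\|-g\delta^{s-1}\mathcal I .\end{aligned}$$

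Integrate, and use (15), Cauchy–Schwarz and $\|U\|\ge1$. This gives

$$\eta g\delta^{s-1}\int_0^t\mathcal I_r\,dr\le\tfrac12\|B_0\|^2+4\kappa\|U\|\sqrt{\eta t\ell}.$$

For $x\in[\delta,1]$ we have $-\log x\le(1+\ell)(1-x)$. Hence $\mathcal V\le(1+\ell)\mathcal I+2\eta\|e\|^2$. By monotonicity, $\mathcal V_t\le t^{-1}\int_0^t\mathcal V_r\,dr\le v_t$, and (16) completes the proof. ∎

## D. Proof of Theorem 3

**(a)** Put $u=m_t-h=\Gamma_Cf-h$. The first equation of (7) holds for any head, and

$$[\phi,\nabla h]=GC-[\phi,\nabla u],\qquad\|[\phi,\nabla u]\|\le\sum_jj\|f_j\|\|u_j\|\le\kappa\epsilon_0 .$$

While $\det M\ge\delta$, we have $\|C^\top M^{-1}\|_{\rm op}\le\delta^{-1/2}$. By (6),

$$\frac d{dt}\log\det M=2\eta\operatorname{tr}\Big(N\big(G-[\phi,\nabla u]C^\top M^{-1}\big)\Big)\ge\eta g\delta^{s-1}\operatorname{tr}N .\tag{17}$$

So $\det M$ never decreases, and $\operatorname{tr}N$ is integrable. Since $[\phi,\nabla h]$ is bounded, $\|\dot B\|^2$ is integrable too. Lemma 3 and monotonicity give $\det M_t\to1$, and hence $\mathcal I_t\to0$.

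**(b)** The system is well posed as in Lemma 1. Consider the maximal interval on which $\|u\|<\epsilon_0$. There $\|\dot C\|\le K\eta\operatorname{tr}N$. By (17), after enlarging $K$,

$$\|\dot C\|\le K\eta,\qquad\int\|\dot C\|\,dt\le K,$$

with $K$ independent of $\eta$.

The map $C\mapsto\Gamma_Cf\in L^2(\gamma)$ is continuously differentiable on $\{\|C\|_{\rm op}\le1\}$. Its derivatives in unit directions therefore form a compact set. Since $\mathsf K$ is injective, $e^{-r\mathsf K}\to0$ strongly. The supremum $\omega(r)$ of $\|e^{-r\mathsf K}v\|$ over that compact set thus decreases to zero. For any $r_0>0$, variation of constants gives

$$\|u_t\|\le\|e^{-t\mathsf K}u_0\|+\int_0^t\omega(t-r)\|\dot C_r\|\,dr\le\frac{\epsilon_0}2+K\omega(r_0)+K\omega(0)\,\eta r_0 .$$

Choose $r_0$ large, and then $\eta$ small, so that the right side is less than $\epsilon_0$. The interval is then all of $[0,\infty)$, and (a) gives $\mathcal I_t\to0$. Dominated convergence in the first inequality gives $u_t\to0$. Finally, (6) gives $\mathcal E_t\to0$. ∎

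## E. Proof of Theorem 4

Hats denote sample quantities. Write $\tau=\tau_n$ and $\Sigma_\tau=\Sigma+\tau I$. The sample flow preserves $B^*\hat\Sigma B=I$ and exists for all time, by the sample analogue of (12). Define

$$\hat C=U^*\hat\Sigma B,\qquad R=U-B\hat C^\top,\qquad u=\Gamma_{\hat C}f-h,$$

$$\hat N=U^*\hat\Sigma\hat P\hat\Sigma U,\qquad S=R^*\hat\Sigma R,\qquad\nu=\operatorname{tr}\hat N,\qquad\sigma=\operatorname{tr}S .$$

Then $\hat PR=R$ and $S=R^*\hat\Sigma U=U^*\hat\Sigma U-\hat C\hat C^\top$.

**Step 1: sampling errors.** For arbitrary $(B,h)$, put

$$T=\mathbb E[\nabla f(\zeta)\nabla h(Z)^\top],\qquad T'=\mathbb E\big[(f(\zeta)-h(Z))\nabla^2h(Z)-\nabla h(Z)\nabla h(Z)^\top\big].$$

Integration by parts gives $\mathbb E[(Y-h(Z))\xi\nabla h(Z)^\top]=\Sigma(UT+BT')$. Write the corresponding sample average as $\hat\Sigma(UT+BT')+\Delta$. Since $\hat P\hat\Sigma B=0$,

$$\dot B=\eta\hat P(\hat\Sigma UT+\Delta),\qquad\dot{\hat C}=\eta(\hat NT+U^*\hat\Sigma\hat P\Delta).\tag{18}$$

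Consider the tensors $(\hat{\mathbb E}-\mathbb E)[Y^a\xi^{\otimes j}]$ for $a\in\{0,1\}$ and $j\le2k$. Their expected squared norms are $O(1/n)$. If $\Sigma_\tau^{-1/2}$ is applied to the first factor, these expectations are $O(\mathcal N(\tau)/n)=O(\tau)$. Both bounds follow from Hölder's inequality and the equivalence of Gaussian moments. By Markov's inequality, the norms are $O(n^{-1/2})$ and $O(\sqrt\tau)$, respectively, on an event of probability at least $1-\epsilon/2$. We work on this event.

For bounded $(B,h)$, the vector $\Delta w$ is obtained by contracting all but the first factor of these tensors with columns of $B$ and $U$. Its coefficients are $O(\|\partial_wh\|)$. Also, $T$ and the population right side of (3) are polynomials in $(U^*\Sigma B,B^*\Sigma B,h)$. These arguments are within $O(n^{-1/2})$ of $(\hat C,I,h)$.

Thus for each radius $\rho$ there is a constant $K_\rho$ such that, with $\delta_n=K_\rho n^{-1/2}$, the following bounds hold whenever $\|B\|+\|h\|\le\rho$:

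$$\|\Delta\|\le\delta_n,\qquad\|\Delta w\|\le\delta_n\|\partial_wh\|,\tag{19}$$

$$\|\dot h-u\|+\|T-[\Gamma_{\hat C}\nabla f,\nabla h]\|+\|U^*\hat\Sigma U-I\|+\|B^*\Sigma B-I\|\le\delta_n,\tag{20}$$

$$\|\Sigma_\tau^{-1/2}\Delta\|+\|\Sigma_\tau^{-1/2}(\hat\Sigma-\Sigma)\|\le K_\rho\sqrt\tau .\tag{21}$$

Below, $K_\rho$ may increase from line to line. The constants $c_i>0$ do not depend on $\rho$ or $n$.

Put $r=\|\Sigma_\tau^{1/2}R\|$. By (21), $r^2\le\sigma+K_\rho\tau+K_\rho r\sqrt\tau$, and therefore

$$r^2\le2\sigma+K_\rho\tau .\tag{22}$$

**Step 2: stability near the optimum.** Suppose that $\sigma$, $\|u\|$ and $\delta_n$ are below a small constant independent of $\rho$. By (20), $\hat C\hat C^\top$ is then close to $I$, and $T\hat C^\top$ is close to $\mathbb E[\nabla f\nabla f^\top]\succeq gI$. Choose the constant so that $\hat C\hat C^\top\succeq I/2$ and the symmetric part of $T\hat C^\top$ is at least $gI/2$.

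For large $n$, the quantities $\hat C$, $h$, $T$ and $\nu$ are then bounded independently of $\rho$. From (18)–(20),

$$\|\dot{\hat C}\|\le c_1(\nu+\delta_n^2),\qquad\dot\sigma=-2\operatorname{tr}(\dot{\hat C}\hat C^\top)\le-\tfrac{\eta g}2\nu+c_1\delta_n^2,$$

$$\tfrac d{dt}\|u\|^2\le-\|u\|^2+c_1(\nu+\delta_n^2).$$

Put $\omega=\nu+\|u\|^2+\delta_n^2$ and $\mathcal W=\sigma+\vartheta\|u\|^2$, with $\vartheta=\eta g/(4c_1)$. Then

$$\dot{\mathcal W}\le-c_2\omega+c_3\delta_n^2 .\tag{23}$$

Fix $\epsilon_1>0$ such that $\mathcal W\le\epsilon_1$ implies the required smallness of $\sigma$ and $\|u\|$.

**Step 3: the weights stay bounded.** Let $\Pi$ be the orthogonal projection onto $\ker\hat C$, and put $\mathcal R=1+\|R\|^2+\|B\Pi\|^2$. The identity

$$B=B\Pi+(U-R)(\hat C\hat C^\top)^{-1}\hat C$$

gives $\|B\|^2\le c_4\mathcal R$. For $w\in\ker\hat C$ we have $\partial_wh=-\partial_wu$. Hence (18) and (19) give

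$$\|\dot B\Pi\|\le c_5(\sqrt\nu+\delta_n)\|u\|\le c_5\omega .$$

Also $\|\dot\Pi\|\le c_5\|\dot{\hat C}\|$. Using $\hat PR=R$, we find

$$\tfrac12\tfrac d{dt}\|R\|^2=-\eta\operatorname{tr}(ST\hat C^\top)-\eta\operatorname{tr}(R^*\Delta\hat C^\top)-\operatorname{tr}(R^*B\dot{\hat C}^\top).$$

The first term is at most $-\eta g\sigma/2$. By (21), the second is at most $K_\rho r\sqrt\tau$, which is at most $\eta g\sigma/4+K_\rho\tau$ by (22). The third is at most a constant times $\omega\mathcal R$. Altogether,

$$\dot{\mathcal R}\le-\tfrac{\eta g}2\sigma+c_6\,\omega\mathcal R+K_\rho\tau .\tag{24}$$

**Step 4: choice of constants.** By (ii), there is a fixed time $t_0$ at which the population flow satisfies

$$\mathcal I+\vartheta\|\Gamma_Cf-h\|^2\le\epsilon_1/8 .$$

Near its trajectory on $[0,t_0]$, the population vector field is Lipschitz. The sample vector field converges to it uniformly there, by the tensor bounds of Step 1. Grönwall's inequality shows that, for large $n$, the sample flow has bounded error on $[0,t_0]$, and that

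$$\mathcal W_{t_0}\le\epsilon_1/4,\qquad\mathcal R_{t_0}\le c_7 .$$

Put $c_8=(c_7+1)\exp(c_6\epsilon_1/c_2)$. Choose $\rho$ so that $\mathcal R\le c_8$ and $\mathcal W\le\epsilon_1$ together imply $\|B\|+\|h\|<\rho$. Since $n\tau\ge1$, we can then choose $c$ so small that $t_n=c/\tau$ satisfies

$$c_3\delta_n^2t_n\le\epsilon_1/4,\qquad K_\rho\tau t_n\le1 .$$

Run the flow from $t_0$ until $t_n$, or until it first leaves the region $\{\mathcal W<\epsilon_1,\ \|B\|+\|h\|<\rho\}$. Inequality (23) gives $\mathcal W\le\epsilon_1/2$ and $\int\omega\,dt\le\epsilon_1/c_2$. Then (24) and Grönwall's inequality give $\mathcal R\le c_8$. So the flow cannot leave the region before $t_n$. Integrating (24) now shows that

$$\int_{t_0}^{t_n}(\sigma+\omega)\,dt\le c_9 .\tag{25}$$

**Step 5: test error.** We have

$$\mathcal I\le\mathbb E|\zeta-\hat CZ|^2=\|\Sigma^{1/2}R\|^2\le r^2 .$$

Since $f$ is a polynomial and the Gaussian vectors involved have bounded covariance, Hölder's inequality gives $\mathbb E(f(\zeta)-f(\hat CZ))^2=O(r^2)$. By (4), the polynomial $f(\hat Cz)-\Gamma_{\hat C}f(z)$ has coefficients of order $\|I-\hat C\hat C^\top\|=O(\sigma+\delta_n)$. Finally, $\mathbb E\,u(Z)^2=O(\|u\|^2)$. Together with (22), these bounds give

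$$\mathcal E+\mathcal I\le K_\rho(\sigma+\omega+\tau)\qquad\text{on }[t_0,t_n].$$

By (25), $\int_0^{t_n}(\mathcal E_t+\mathcal I_t)\,dt$ is bounded independently of $n$. Dividing by $t_n=c/\tau_n$ proves the theorem. ∎
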